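# A SHORT PROOF OF LAGRANGIAN VECTOR DUALITY IN REAL LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of the three main duality theorems of Günther, Khazayel and Tammer for vector optimization problems whose ordering cone need not be pointed or solid. The hypotheses are theirs. The cone is not a subspace, the upper image is convex, and the scalarized problems are stable. Weak and extended Henig minimality require in addition a relatively solid cone and an intrinsic core condition, and converse duality requires a closed upper image. The proof has two steps: a single separation scalarizes all three minimality notions, and an identity for the maximal points of the dual set yields both weak and converse duality. Beyond elementary linear algebra and convexity, only the Hahn–Banach extension theorem is used.

**Keywords.** Vector optimization, intrinsic core, Henig proper minimality, linear scalarization, strong duality, converse duality

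**Mathematics Subject Classification.** 90C29, 90C48, 49N15, 46A22

## 1. Introduction

A duality theorem in vector optimization identifies minimal values of a given problem with maximal values of a second problem. Two ways of constructing the second problem are relevant here:

- One can scalarize by linear functionals and collect the vectors that satisfy one of the resulting Lagrangian bounds. This is the approach of Jahn [8], [9, Sec. 8.2]; see also Boţ, Grad and Wanka [1, Ch. 4].
- One can treat the half-spaces given by these bounds as the values of a set-valued dual problem, as Hamel and Löhne [5] do.

Günther, Khazayel and Tammer [4] carried the first approach over to real linear spaces and to cones that need not be pointed or solid. Their main results, [4, Th. 4.5, 4.6 and 4.7], concern weak minimality and two versions of the proper minimality of Henig [6]. We know of no other proof in this generality. Their proof has three parts:

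- Four scalarization theorems are imported from [3, Th. 5.1, 5.2, 5.4 and 5.5].
- For converse duality, the complement of the upper image is shown to lie in the core of the dual set [4, Lem. 4.3]. This uses a convex combination of two functionals with a sufficiently small parameter. A localization result from [3] then excludes maximal points from that core.
- For pointed cones, the properly minimal points of a set and of its upper set are compared by representing both as unions of weakly minimal sets [4, Lem. 3.1 and 3.2].

We prove every assertion of the three theorems (Theorem 4.2 below) without using these results. For the first part, we separate one point from the sum of the upper image and a cone, which is $K$ itself or the given dilating cone. This treats the three minimality notions together (Proposition 3.1). For the second part, we examine only points that are already dual feasible. Such a point comes with its own scalarizing functional, and adding a separating functional to it gives a strict inequality immediately (Theorem 4.1). The mixing parameter, the core of the dual set and the localization result are then unnecessary. The third part reduces to two immediate inclusions.

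The ingredients have a long history. Section 2 consists of classical facts (see Holmes [7] and the survey [2]), which we prove for completeness. Adding a cone to the image set before separating is standard in scalarization. Combining a separating functional with a scalarizing one is Jahn's idea [8, 9], and the closure of the upper image appears in the treatment of converse duality in [1, Ch. 4]. Our contribution is the shorter route from these ideas to the theorems of [4].

## 2. Preliminaries

Let $E\neq\{0\}$ be a real linear space with algebraic dual $E'$, and let $\tau_c$ be the topology generated by all seminorms on $E$. For a nonempty set $A\subseteq E$, put $L(A):=\operatorname{span}(A-A)$. The intrinsic core of $A$ is
$$\operatorname{icor}A:=\{a\in A\mid \forall v\in L(A)\ \exists\varepsilon>0:\ a+[0,\varepsilon]v\subseteq A\}.$$
Replacing $L(A)$ by $E$ defines the core $\operatorname{cor}A\subseteq\operatorname{icor}A$. The set $A$ is *relatively solid* if $\operatorname{icor}A\ne\emptyset$. It is *algebraically closed* if it contains $y$ whenever it contains a half-open segment $[a,y)$. The definitions and the inclusion $L(A+B)\subseteq L(A)+L(B)$ give
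$$\operatorname{icor}A+\operatorname{icor}B\subseteq\operatorname{icor}(A+B),\qquad A+\operatorname{cor}B\subseteq\operatorname{cor}(A+B).\tag{2.1}$$

All cones contain $0$. For a convex cone $D$, write $\ell(D):=D\cap(-D)$ and $D^+:=\{w\in E'\mid w\ge0\text{ on }D\}$. Thus $\ell(D^+)$ consists of the functionals that vanish on $D$. The cone $D$ is *pointed* if $\ell(D)=\{0\}$.

**Throughout, $K\subseteq E$ is a convex cone with $K\neq\ell(K)$.** We set
$$K^{\&}:=\{w\in E'\mid w>0\text{ on }K\setminus\ell(K)\},\qquad K^{\#}:=\{w\in E'\mid w>0\text{ on }K\setminus\{0\}\}.$$

**Lemma 2.1.** *Let $D\subseteq E$ be a convex cone with $D\ne\ell(D)$.*

1° *The sets $\operatorname{icor}D$ and $D\setminus\ell(D)$ are closed under multiplication by positive scalars and under addition of elements of $D$. Moreover, $\operatorname{icor}D\subseteq D\setminus\ell(D)$.*

2° *Every $w\in D^+\setminus\ell(D^+)$ is positive on $\operatorname{icor}D$.*

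*Proof.* 1° For $\operatorname{icor}D$, use $tD+D=D$ for $t>0$. For $D\setminus\ell(D)$, note that $t>0$, $d\in D$ and $-(tq+d)\in D$ imply $-q\in D$. Finally, a point $q\in\ell(D)\cap\operatorname{icor}D$ would give $0=q+(-q)\in\operatorname{icor}D$. Then $D=L(D)$, contrary to $D\neq\ell(D)$.

2° Choose $d\in D$ with $w(d)>0$. If $q\in\operatorname{icor}D$, then $q-\varepsilon d\in D$ for some $\varepsilon>0$, so $w(q)\ge\varepsilon w(d)>0$. □

We use the Hahn–Banach theorem in the following form [7]. If $p$ is a real sublinear function on a linear space, then every linear functional on a subspace that is bounded above by $p$ has a linear extension to the whole space with the same bound.

**Lemma 2.2.** *Let $A\subseteq E$ be convex, and let $b,e\in E$ satisfy*
$$b+e\in\operatorname{icor}A,\qquad b-te\notin A\quad\text{for all }t>0.$$
*Then there is $u\in E'$ with $u(e)=1$ and $u(b)\le\inf_Au$.*

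*Proof.* The assumptions force $e\ne0$. The convex set $B:=A-b-e$ is an absorbing subset of $L:=L(A)$. It suffices to find $h\in E'$ with $h(-e)=1$ and $h\le1$ on $B$, and to put $u:=-h$.

If $e\notin L$, choose $h$ with $h(-e)=1$ that vanishes on $L$. If $e\in L$, consider the sublinear gauge $p(z):=\inf\{s>0\mid z\in sB\}$ on $L$. We have $p\le1$ on $B$, and the assumption on the ray gives $p(-e)\ge1$. Hence the functional $se\mapsto-s$ is bounded above by $p$ on $\mathbb Re$. Extend it to $L$ by the Hahn–Banach theorem, and then linearly to $E$. □

For nonempty $A\subseteq E$, let
$$H(A):=\{y\in E\mid u(y)\ge\inf\nolimits_Au\ \text{ for all }u\in E'\}\supseteq A.$$

**Lemma 2.3.** *Let $A\subseteq E$ be nonempty and convex. Suppose that $A$ is $\tau_c$-closed, or that it is relatively solid and algebraically closed. Then $H(A)=A$.*

*Proof.* Let $y\notin A$. We first find a convex set $B\supseteq A$, a point $a\in\operatorname{icor}B$ and a point $b\in(a,y)\setminus B$. Under the second hypothesis, $B:=A$ and any $a\in\operatorname{icor}A$ admit such a point $b$. Under the first, take a seminorm ball $U$ about $0$ with $y\notin A+U+U$. Put $B:=A+U$, choose $a\in A\subseteq\operatorname{cor}B$, and choose $b\in(a,y)$ with $y-b\in U$.

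Let $e:=a-b$. The ray $\{b-te\mid t>0\}$ contains $y$, and by convexity it misses $B$. Lemma 2.2 gives $u\in E'$ with $u(y)<u(b)\le\inf_Bu\le\inf_Au$. Thus $y\notin H(A)$. □

## 3. Vector optimization

### 3.1. Minimality concepts

We use the solution concepts of [3, 4]. For a set $Z\subseteq E$ and a convex cone $D$, put
$$\begin{aligned}\operatorname{MIN}(Z,D)&:=\{y\in Z\mid Z\cap(y-(D\setminus\ell(D)))=\emptyset\},\\ \operatorname{WMIN}(Z,D)&:=\{y\in Z\mid Z\cap(y-\operatorname{icor}D)=\emptyset\}.\end{aligned}$$
Replacing $D$ by $-D$ defines $\operatorname{MAX}(Z,D)$ and $\operatorname{WMAX}(Z,D)$. The two families of dilating cones are
$$\begin{aligned}\mathscr D(K)&:=\{D\text{ a convex cone}\mid \{0\}\ne D\ne E,\ K\setminus\ell(K)\subseteq\operatorname{cor}D\},\\ \mathscr C(K)&:=\{D\text{ a convex cone}\mid D\ne\ell(D),\ K\setminus\ell(K)\subseteq\operatorname{icor}D\}.\end{aligned}$$
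A proper subspace has empty core, so $\mathscr D(K)\subseteq\mathscr C(K)$. The classical and the extended Henig properly minimal points form the sets
$$\operatorname{PMIN}_c(Z,K):=\bigcup_{D\in\mathscr D(K)}\operatorname{MIN}(Z,D),\qquad \operatorname{PMIN}(Z,K):=\bigcup_{D\in\mathscr C(K)}\operatorname{MIN}(Z,D).$$

From now on, fix one row of the following table. It determines the meaning of $\operatorname{Min}$, $\operatorname{Max}$, $Q$ and $W$.

| Case | Further assumption on $K$ | $\operatorname{Min}(Z)$ | $\operatorname{Max}(Z)$ | $Q$ | $W$ |
|---|---|---|---|---|---|
| I | relatively solid | $\operatorname{WMIN}(Z,K)$ | $\operatorname{WMAX}(Z,K)$ | $\operatorname{icor}K$ | $K^+\setminus\ell(K^+)$ |
| II | none | $\operatorname{PMIN}_c(Z,K)$ | $\operatorname{MAX}(Z,K)$ | $K\setminus\ell(K)$ | $K^{\&}$ |
| III | relatively solid | $\operatorname{PMIN}(Z,K)$ | $\operatorname{MAX}(Z,K)$ | $K\setminus\ell(K)$ | $K^{\&}$ |

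In each case, $\emptyset\ne Q\subseteq K$ and $\operatorname{Max}(Z)=\{y\in Z\mid Z\cap(y+Q)=\emptyset\}$. Lemma 2.1 gives
$$tQ+K\subseteq Q\quad(t>0),\qquad W=\{w\in K^+\mid w>0\text{ on }Q\}.\tag{3.1}$$
Here the inclusion $K^{\&}\subseteq K^+$ follows by letting $t\downarrow0$ in $w(tq+k)>0$, where $q\in Q$ and $k\in K$.

The next definition names the intrinsic core condition of [3, 4].

**Definition 3.1.** In cases I and III, a point $y\in Z$ is *qualified* if $y+\operatorname{icor}K\subseteq\operatorname{icor}(Z+K)$. In case II, every point of $Z$ is qualified.

### 3.2. Linear scalarization

For nonempty $Z\subseteq E$, write
$$S(Z):=\bigcup_{w\in W}\operatorname{argmin}_{z\in Z}w(z).$$
The following statements are due to [3, Sec. 5]. We prove them for the three cases together.

**Proposition 3.1.** *Let $Z\subseteq E$ be nonempty. In each of the cases I–III:*

1° *$S(Z)\subseteq\operatorname{Min}(Z)$.*

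2° *If $Z+K$ is convex, every qualified $y\in\operatorname{Min}(Z)$ belongs to $S(Z)$.*

*Proof.* 1° Let $y$ minimize $w\in W$ on $Z$. In case I, the claim follows from $w>0$ on $\operatorname{icor}K$. In the other cases, take $D:=\{w\ge0\}$. Then $\operatorname{cor}D=D\setminus\ell(D)=\{w>0\}\supseteq Q$. Hence $D\in\mathscr D(K)\subseteq\mathscr C(K)$ and $y\in\operatorname{MIN}(Z,D)$.

2° In case I, put $D:=K$. Otherwise let $D$ be a dilating cone from the relevant family with $y\in\operatorname{MIN}(Z,D)$. By the definitions and Lemma 2.1 (1°),
$$Q\subseteq\operatorname{icor}D,\qquad Z\cap(y-\operatorname{icor}D)=\emptyset.\tag{3.2}$$
Choose $e\in Q$, taking $e\in\operatorname{icor}K$ in cases I and III. Consider the convex set
$$A:=(Z+K)+D.$$

By (2.1), we have $y+2e\in\operatorname{icor}A$. Indeed, $2e\in\operatorname{cor}D$ in case II, while $y+e\in\operatorname{icor}(Z+K)$ and $e\in\operatorname{icor}D$ in cases I and III.

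Moreover, $y-te\notin A$ for $t>0$. Otherwise, by (3.1) and Lemma 2.1 (1°), some $z\in Z$ would satisfy
$$y-z\in te+K+D\subseteq Q+D\subseteq\operatorname{icor}D,$$
contrary to (3.2).

Lemma 2.2, applied with the direction $2e$, gives $w\in E'$ with $w(e)>0$ and $w(y)\le\inf_Aw$. Since $A$ contains $Z$, $y+K$ and $y+D$, the point $y$ minimizes $w$ on $Z$, and $w\in K^+\cap D^+$. As $e\in D$ and $w(e)>0$, Lemma 2.1 (2°) shows that $w>0$ on $\operatorname{icor}D\supseteq Q$. Thus $w\in W$. □

## 4. Duality for abstract vector optimization problems

### 4.1. Primal and dual optimization problems

Let $X$ and $V$ be real linear spaces, $\widehat\Omega\subseteq X$ a set, and $C\subseteq V$ a convex cone with dual cone $C^+\subseteq V'$. Let $f:X\to E$ and $g:\widehat\Omega\to V$, and assume that
$$\Omega:=\{x\in\widehat\Omega\mid g(x)\in-C\}\neq\emptyset.$$
The **primal problem** is to minimize $f$ on $\Omega$ with respect to $K$. Its image and upper image are
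$$Y:=f[\Omega],\qquad Y_+:=Y+K.$$
Since $Y_++K=Y_+$, Definition 3.1 imposes the same condition for $Z=Y$ and for $Z=Y_+$.

For $w\in E'$ and $c'\in C^+$, define the values
$$\sigma(w):=\inf_{Y_+}w,\qquad \theta(w,c'):=\inf_{x\in\widehat\Omega}\big(w(f(x))+c'(g(x))\big)$$
in $[-\infty,\infty)$. The **dual problem** is to find $\operatorname{Max}(\Psi)$, where
$$\Psi:=\{y\in E\mid\exists w\in W,\ c'\in C^+:\ w(y)\le\theta(w,c')\}.$$
In [4], this set is called $\Psi^2$ in case I and $\Psi^1$ in cases II and III. Because $c'\circ g\le0$ on $\Omega$ and $W\subseteq K^+$,
$$\theta(w,c')\le\inf_Yw=\sigma(w)\qquad(w\in W,\ c'\in C^+).\tag{4.1}$$

We consider two regularity conditions:

- **Normality:** $\sigma(w)=\sup_{c'\in C^+}\theta(w,c')$ for every $w\in W$.
- **Stability:** for every $w\in W$ there is $c'\in C^+$ with $\sigma(w)=\theta(w,c')$.

By (4.1), stability implies normality. In [4], these conditions are (R2) and (R4), respectively, in case I. They are (R1) and (R3) in cases II and III.

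### 4.2. Weak and strong vector duality

The following theorem requires neither convexity nor closedness of $Y_+$.

**Theorem 4.1.** *In each of the cases I–III:*

1° *For $Z\in\{Y,Y_+\}$, we have $Z\cap\Psi\subseteq S(Z)$, with equality under stability.*

2° *We have $H(Y_+)\cap\Psi\subseteq\operatorname{Max}(\Psi)$, with equality under normality.*

*Proof.* 1° A point $y\in Z$ belongs to $S(Z)$ exactly when $w(y)\le\sigma(w)$ for some $w\in W$. The inclusion now follows from (4.1), and the reverse inclusion from stability.

2° Let $y\in H(Y_+)\cap\Psi$ and $q\in Q$. For all $w\in W$ and $c'\in C^+$,
$$w(y+q)>w(y)\ge\sigma(w)\ge\theta(w,c').$$
Thus $y+q\notin\Psi$, which proves that $y\in\operatorname{Max}(\Psi)$.

Now assume normality, and let $y\in\Psi\setminus H(Y_+)$. There are $w\in W$ and $u\in E'$ with
$$w(y)\le\sigma(w),\qquad u(y)<\sigma(u).$$
Since $u$ is bounded below on $Y+K$, it belongs to $K^+$. Hence $v:=w+u\in W$ by (3.1), and
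$$v(y)<\sigma(w)+\sigma(u)\le\sigma(v).$$
Normality gives $c'\in C^+$ with $v(y)<\theta(v,c')$. Fix $q\in Q$. Then $y+tq\in\Psi$ for small $t>0$, so $y\notin\operatorname{Max}(\Psi)$. □

### 4.3. Main vector duality theorem

Cases I, II and III of the next theorem contain Theorems 4.5, 4.6 and 4.7 of [4], respectively, with the same numbering of the assertions.

**Theorem 4.2.** *Consider one of the cases I–III, so that $K\neq\ell(K)$, and $K$ is relatively solid in cases I and III. Assume that $Y_+$ is convex and that stability holds.*

1° *If $y\in Y\cap\Psi$, then $y\in\operatorname{Min}(Y)$ and $y\in\operatorname{Max}(\Psi)$.*

2° *Every qualified $y\in\operatorname{Min}(Y)$ belongs to $\operatorname{Max}(\Psi)$.*

3° *If all points of $\operatorname{Min}(Y)$ are qualified, then*
$$\operatorname{Min}(Y)=S(Y)=Y\cap\operatorname{Max}(\Psi)=Y\cap\Psi.$$

4° *Suppose that all points of $\operatorname{Min}(Y_+)$ are qualified. Suppose also that $Y_+$ is $\tau_c$-closed, or that it is relatively solid and algebraically closed. Then*
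$$\operatorname{Min}(Y_+)=S(Y_+)=\operatorname{Max}(\Psi).$$

5° *In cases II and III, if $K$ is pointed and the hypotheses of 4° hold, then*
$$\operatorname{Min}(Y_+)=\operatorname{Min}(Y)=\bigcup_{w\in K^{\#}}\operatorname{argmin}_{y\in Y}w(y)=\operatorname{Max}(\Psi).$$

*Proof.* Let $Z\in\{Y,Y_+\}$. Then $Z\subseteq H(Y_+)$, and $Z+K=Y_+$ is convex. By Theorem 4.1 and Proposition 3.1,
$$Z\cap\operatorname{Max}(\Psi)=Z\cap\Psi=S(Z)\subseteq\operatorname{Min}(Z),$$
and $S(Z)$ contains every qualified point of $\operatorname{Min}(Z)$. Taking $Z=Y$ proves 1°–3°. Taking $Z=Y_+$ proves 4°, because under its hypotheses $\operatorname{Max}(\Psi)\subseteq H(Y_+)=Y_+$ by Theorem 4.1 (2°) and Lemma 2.3.

For 5°, pointedness gives $W=K^\#$. In view of 4°, it suffices to verify
$$\operatorname{Min}(Y)\subseteq\operatorname{Min}(Y_+)=S(Y_+)\subseteq S(Y)\subseteq\operatorname{Min}(Y).$$
Only the first two inclusions remain to be shown. Every dilating cone $D$ now contains $K$. So, for $k\in K$, the relation $y-(z+k)\in D\setminus\ell(D)$ implies $y-z\in D\setminus\ell(D)$ by Lemma 2.1 (1°). This gives the first inclusion. For the second, let $z+k$ minimize $w\in K^\#$ on $Y_+$, where $z\in Y$ and $k\in K$. Comparison with $z$ gives $w(k)\le0$, and hence $k=0$. □

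**Remark 4.1.** The converse duality theorem [4, Th. 4.4], which assumes only normality, follows as well, with $K$ relatively solid in its weak version. Indeed, if $Y_+$ is convex and $\tau_c$-closed, Theorem 4.1 and Lemma 2.3 give
$$\operatorname{Max}(\Psi)=Y_+\cap\Psi\subseteq S(Y_+).$$
Relative solidness is not listed in [4, Th. 4.4 (2°)], but it cannot be dropped there. Let $K$ be the nonnegative cone in the space of finitely supported sequences, and let $f=0$ and $g=0$. Then $Y_+=K$ is convex and $\tau_c$-closed, normality holds, and $\operatorname{icor}K=\emptyset$. The point $(-1,0,0,\dots)\in\Psi^2$ is therefore weakly maximal, although it lies outside $Y_+$. This does not affect [4, Th. 4.5], where $K$ is assumed to be relatively solid.

## 5. Conclusions

Under their original hypotheses, the three main duality theorems of [4] follow from two facts. On the primal side, a qualified minimal point is scalarized by a functional that supports the convex set $Y_++D$. On the dual side, normality gives
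$$\operatorname{Max}(\Psi)=\Psi\cap H(Y_+).$$

The argument also shows what each hypothesis does. Convexity and the intrinsic core condition provide the supporting functional, stability provides a multiplier for it, and closedness of the convex upper image replaces $H(Y_+)$ by $Y_+$.

The form of the Lagrangian enters only through (4.1). The same proof therefore applies to any other family of scalar dual bounds that satisfies (4.1) and the corresponding regularity condition.
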